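# Two Replicates per Group Suffice: Distribution-Free FDR Control with the Asymptotic Power of the Gaussian Oracle for Independent Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When many two-sample comparisons each rest on a few replicates, two-sided Student $p$-values have two known limitations. The Benjamini–Hochberg procedure has no asymptotic power below a critical level, and the usual estimators of the proportion $\pi_0$ of true nulls are inconsistent. We determine which limitations remain when the replicates themselves are used.

We construct one procedure that controls the False Discovery Rate (FDR) for any number of independent comparisons, whatever the densities of the i.i.d. replicates in each group of each comparison. Suppose the data happen to be Gaussian, with the two means and their common variance drawn for each comparison from an arbitrary fixed law. Then two replicates per group are enough for the power of this procedure to converge to that of the oracle who knows this law, at every level between the oracle's critical value and $\pi_0$. One replicate in a group is not enough in general, and procedures whose validity rests only on permutation invariance fall strictly short. With eight replicates per group, the same procedure attains the oracle for a broad class of unknown noise densities.

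The proof has two ingredients. The first is the exact asymptotic bound on the fraction of discoveries that FDR control can deliver with high probability, in any dominated model. The second is a rigidity theorem: if $(X_1-X_2)/(Y_1-Y_2)$ is standard Cauchy in a mixture of two-sample laws, then almost every component of the mixture is Gaussian. We obtain no rates of convergence.

**Keywords:** Multiple testing, False Discovery Rate, power, criticality, purity, distribution-free inference, uncertainty principle.

**Contents.** 1 Introduction. 2 Background and notation. 3 The intrinsic bound of a model. 4 Longitudinal sample size and distribution-free testing. Appendix: proofs. References.

## 1. Introduction

A gene expression study compares two groups of samples on each of $m$ genes. The number of genes is large, while the number of replicates per group, or *longitudinal sample size*, is small. Neuvial (2010) studied the limits of two tasks in this setting:

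1. **estimation** of the proportion $\pi_0$ of genes that do not differ between the groups;
2. **selection** of genes that do differ, under control of the FDR (Benjamini and Hochberg, 1995).

His analysis summarizes each gene by a $p$-value. We ask which limits remain when a procedure sees all the replicates, and when it must be valid without any assumption on their distributions.

### 1.1 Intrinsic bounds and ways around them

**Selection.** If the likelihood ratio of the test statistic is bounded, the Benjamini–Hochberg procedure has no asymptotic power below a positive *critical value* (Chi, 2007a; Chi and Tan, 2008). This happens for Student statistics (Chi, 2007b; Neuvial, 2010, Proposition 10). When the distribution of the data is known, the benchmark is the oracle that thresholds the local false discovery rate (Sun and Cai, 2007). Lotteries between rejection sets can exceed its expected power, but it is optimal when the false discovery proportion must be controlled with high probability (Heller and Rosset, 2021; Nie and Wu, 2023).

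**Estimation.** Estimators based on large $p$-values are consistent only under the *purity* condition of Genovese and Wasserman (2004). Two-sided tests generally violate it (Neuvial, 2010, Proposition 14), so the corresponding plug-in procedures stay conservative. Jin (2008) obtains consistency by assuming Gaussian alternatives with known variance. Gao and Roquain (2026) construct procedures with finite-sample FDR control that are optimal within a class of plug-in procedures for given $p$-values.

**Using the replicates.** Moderated statistics gain power by pooling variance information under a Gaussian model (Smyth, 2004; Ignatiadis and Sen, 2025). Finite-sample guarantees for data-driven rankings usually come from a symmetry of the null distribution (Barber and Candès, 2015; Lei and Fithian, 2018). Ignatiadis and Roquain (2026) use group invariance to obtain FDR control with moderated statistics. We show below that a procedure whose guarantee rests on invariance alone cannot attain the oracle.

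### 1.2 Replication, identifiability, and power

Our main result is Theorem 9. One procedure controls the FDR for every $m$ and for arbitrary gene-specific densities, assuming only that genes are independent and that replicates are independent and identically distributed within groups. On Gaussian data with equal variances in the two groups, it asymptotically matches the oracle. This holds for every fixed joint law of the gene-specific means and variance, at all levels between the oracle's critical value and $\pi_0$, as soon as each group has two replicates. For comparison, the six relabellings of one gene in such a design cannot give a permutation $p$-value below $1/6$.

The first ingredient, Theorem 5, gives the intrinsic bound for independent tests in an arbitrary dominated model, together with a procedure that attains it at every non-critical level. The bound is determined by the null components that are compatible with the marginal law of the data. Worst cases over observationally equivalent mixtures appear in Genovese and Wasserman (2004), Kline and Walters (2021) and Ignatiadis and Wager (2022). Our proof of attainability uses convex duality and standard simultaneous confidence bounds.

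The second ingredient, Theorem 7, shows that a mixture of Gaussian two-sample laws cannot be written as a mixture of any other two-sample laws. In general, identifying a nonparametric mixture of $K$ components requires $2K-1$ replicates (Vandermeulen and Scott, 2019). Here four observations identify a continuum of components.

Theorem 7 is an uncertainty principle of Beurling's type (Hörmander, 1991; Demange, 2009). The analytic continuation and the Mellin transforms in its proof are adapted from Hedenmalm (2012). A related fact is that Gaussians are extremal among positive, positive definite functions (Jaming et al., 2009). Our observation is that replication supplies the positivity needed to run these arguments inside an unknown mixture.

**Organization of the paper.** Section 2 sets up the models and the oracle. Section 3 treats a general model. Section 4 contains the results on two-sample testing and discusses their scope. Proofs are gathered in the Appendix.

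## 2. Background and notation

### 2.1 Model

**Testing one hypothesis.** An observation $Z$ takes values in $\mathbb R^d$, equipped with a $\sigma$-finite Borel measure $\lambda$. We write $\langle\psi,p\rangle=\int\psi p\,d\lambda$. A *model* is a pair $(\mathcal P_0,\mathcal P_1)$ of nonempty sets of probability densities, the null and the alternative ones. A *test* is a measurable function $\varphi$ with values in $[0,1]$.

**Testing several hypotheses.** A *configuration* consists of a set $I_0\subset\{1,\dots,m\}$ of true nulls, of size $m_0$, and densities $p_i$, with $p_i\in\mathcal P_0$ for $i\in I_0$ and $p_i\in\mathcal P_1$ otherwise. The observations $Z_i\sim p_i$ are independent.

Power is evaluated in mixtures. Let $g$ be a probability density and let $0\le q\le g$. In the *labelled mixture* $(q,g)$, observations and their labels are i.i.d. Null observations have sub-density $q$, and alternative observations have sub-density $g-q$.

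**The two-sample model.** Here $\lambda$ is Lebesgue measure, and
$$Z=(X_1,\dots,X_{n_X},Y_1,\dots,Y_{n_Y})\sim F_X^{\otimes n_X}\otimes F_Y^{\otimes n_Y},$$
where $F_X$ and $F_Y$ are arbitrary absolutely continuous laws. The *strict null* is $F_X=F_Y$, and the *weak null* is $\mathbb P(X_1<Y_1)=1/2$. In either version, all remaining pairs are alternatives. The pair $(F_X,F_Y)$ may vary freely from gene to gene.

**Settings.** A *location-scale mixture* is given by
$$X_j=\mu_X+\sigma\varepsilon_j,\qquad Y_j=\mu_Y+\sigma\varepsilon_j',\qquad(\mu_X,\mu_Y,\sigma)\sim\Lambda. \tag{1}$$
The errors are i.i.d. with density $f$ and independent of the parameters. The law $\Lambda$ on $\mathbb R^2\times(0,\infty)$ is arbitrary, except that $\pi_0=\Lambda(\mu_X=\mu_Y)$ lies in $(0,1)$. In this setting, $g$ denotes the density of $Z$, and $g_0$ its sub-density on the event $\mu_X=\mu_Y$. We consider two conditions, neither of which is needed for FDR control.

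**Condition 1 (Gaussian noise)** *The density $f$ is standard Gaussian, and $n_X,n_Y\ge2$.*

**Condition 2 (General noise)** *We have $n_X,n_Y\ge8$, the density $f$ is bounded, and one of the following holds:*

- *$\mathbb E e^{t|\varepsilon_1|}<\infty$ for some $t>0$;*
- *$\mathbb E|\varepsilon_1|^t<\infty$ for some $t>0$, and the characteristic function of $f$ has no zero.*

Condition 2 allows skewed noise. It also covers the Laplace and Subbotin densities considered by Neuvial (2010).

### 2.2 False Discovery Rate control

For each $m$, a procedure selects a subset of $\{1,\dots,m\}$ from the observations and from auxiliary independent variables $U_1,\dots,U_m$, uniform on $[0,1)$. Let $R_m$ be the number of rejections and $V_m$ the number of rejected true nulls. The false discovery proportion and the power are
$$\mathrm{FDP}_m=\frac{V_m}{R_m\vee1},\qquad \Pi_m=\frac{R_m-V_m}{(m-m_0)\vee1}.$$
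Fix $\alpha\in(0,1)$. A procedure is *valid* in a model if $\mathbb E[\mathrm{FDP}_m]\le\alpha$ for every $m$ and every configuration. All limits are taken as $m\to\infty$, with the model and the mixture fixed.

### 2.3 The oracle and its critical value

In the labelled mixture $(q,g)$, the local false discovery rate is $q(Z)/g(Z)$. Let $L_q$ be its distribution function. By the Neyman–Pearson lemma, for $\rho\in[0,1]$,
$$v_q(\rho):=\min\{\langle\varphi,q\rangle:\ \varphi\text{ a test},\ \langle\varphi,g\rangle=\rho\}=\int_0^1(\rho-L_q(y))_+\,dy. \tag{2}$$
The function $v_q$ is convex and vanishes at $0$. Both $v_q(\rho)$ and $\rho-v_q(\rho)$ are continuous and non-decreasing. Define
$$\alpha_q=\lim_{\rho\to0}\frac{v_q(\rho)}{\rho}=\operatorname*{ess\,inf}\frac{q(Z)}{g(Z)},\qquad \rho_q(\alpha)=\max\{\rho\in[0,1]:v_q(\rho)\le\alpha\rho\}.$$

The *oracle* applies to each observation a test that attains (2) at $\rho_q(\alpha)$, and $\alpha_q$ is its critical value. Put $\pi=\langle1,q\rangle$. If $\alpha_q<\alpha<\pi<1$, then $\rho_q(\alpha)$ lies in $(0,1)$ and solves $v_q(\rho)=\alpha\rho$. The FDP of the oracle then tends to $\alpha$, and its power tends to
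$$\Pi_q(\alpha)=\frac{(1-\alpha)\rho_q(\alpha)}{1-\pi}.$$

The next lemma states in what sense the oracle is optimal. It is close to results of Nie and Wu (2023).

**Lemma 1 (Oracle bound)** *Consider any procedure, possibly depending on $q$ and $g$, in the labelled mixture $(q,g)$.*

1. *We have $V_m/m\ge v_q(R_m/m)-o_P(1)$.*
2. *Suppose $v_q(\rho)>\alpha\rho$. If $\mathbb E[\mathrm{FDP}_m]\le\alpha$ for all $m$, then $\limsup\mathbb P(R_m\ge\rho m)\le\alpha\rho/v_q(\rho)$. If $\mathbb P(\mathrm{FDP}_m>\alpha)\to0$, then $\mathbb P(R_m\ge\rho m)\to0$.*
3. *Suppose $\alpha_q<\alpha<\pi<1$ and $\mathbb E[\mathrm{FDP}_m]\le\alpha$ for all $m$. For $x>\Pi_q(\alpha)$, the probability $\mathbb P(\Pi_m\ge x)$ does not tend to $1$.*

For a location-scale mixture and $q=g_0$, we write $\alpha^\circ$, $\rho^\circ(\alpha)$ and $\Pi^\circ(\alpha)$ for the three oracle quantities.

## 3. The intrinsic bound of a model

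In this section the model is arbitrary. The data reveal $g$, but they need not reveal which part of $g$ is null.

### 3.1 Compatible null components

Let $\mathcal C_0$ and $\mathcal C_1$ be the closed convex cones generated in $L^1(\lambda)$ by $\mathcal P_0$ and $\mathcal P_1$. Let $\mathcal G$ be the set of probability densities in $\mathcal C_0+\mathcal C_1$.

**Definition 2 (Intrinsic bound)** *For $g\in\mathcal G$, the set of compatible null components is*
$$\mathcal N(g)=\{q\in\mathcal C_0:\ g-q\in\mathcal C_1\}.$$
*Put $v^*(\rho)=\sup_{q\in\mathcal N(g)}v_q(\rho)$, and define*
$$\alpha^*(g)=\lim_{\rho\to0}\frac{v^*(\rho)}\rho,\qquad \rho^*(\alpha,g)=\max\{\rho\in[0,1]:v^*(\rho)\le\alpha\rho\},\qquad \overline\pi_0(g)=\sup_{q\in\mathcal N(g)}\langle1,q\rangle.$$

The function $v^*$ is convex and 1-Lipschitz, so these quantities are well defined.

**Illustration for $p$-values.** Let $\mathcal P_0$ contain only the uniform density on $[0,1]$, and let $\mathcal P_1$ contain all non-increasing densities. Then $\mathcal N(g)$ consists of the constants between $0$ and $g(1^-)$. Hence
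$$\overline\pi_0(g)=g(1^-),\qquad\alpha^*(g)=g(1^-)/g(0^+).$$
These are the limit of the kernel estimators and the critical value of the plug-in procedures in Neuvial (2010, Section 4). Definition 2 thus contains both purity and criticality.

### 3.2 Certificates

**Definition 3 (Certificate)** *A certificate is a pair $(\varphi,\psi)$, where $\varphi$ is a test and $\psi$ is bounded and measurable, such that*
$$\langle\psi,p\rangle\ge\langle\varphi,p\rangle\quad\text{for all }p\in\mathcal P_0,\qquad\langle\psi,p\rangle\ge0\quad\text{for all }p\in\mathcal P_1.$$

In every configuration, the mean of $\sum_i\psi(Z_i)$ is then at least the expected number of false rejections made by $\varphi$. Storey's (2002) estimator corresponds to $\varphi=\mathbf 1_{[0,t]}$ and $\psi=t\mathbf 1_{(s,1]}/(1-s)$. Mirror estimators take $\psi=\varphi\circ\tau$, where $\tau$ preserves the null laws. These choices of $\psi$ are nonnegative. A general certificate may take negative values, and this is how it can exploit the structure of the alternatives.

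**Proposition 4 (Duality)** *For $g\in\mathcal G$, the set $\mathcal N(g)$ is nonempty, convex and weakly compact. For every test $\varphi$,*
$$\max_{q\in\mathcal N(g)}\langle\varphi,q\rangle=\inf\{\langle\psi,g\rangle:\ (\varphi,\psi)\text{ is a certificate}\}.$$

### 3.3 A procedure that attains the bound

Since $L^1(\lambda)$ is separable, bounded subsets of $L^\infty(\lambda)^2$ are metrizable and separable in the weak-$*$ topology. For each integer $B\ge1$, choose a countable dense subset of the certificates with $|\psi|\le B$. Choose also a countable dense subset of those that in addition have $\varphi\equiv1$. Enumerate all these certificates as $(\varphi_j,\psi_j)_{j\ge1}$, with $|\psi_j|\le B_j$. This list depends only on the model.

Let $\delta_m=\alpha/(m+1)$, and put
$$S_j=\{i:U_i<\varphi_j(Z_i)\},\qquad \overline V_j=\sum_{i=1}^m\psi_j(Z_i)+(2B_j+1)\sqrt{\frac m2\log\frac{j(j+1)}{\delta_m}}.$$
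Call $j\le m$ *eligible* if $\overline V_j\le(\alpha-\delta_m)|S_j|$. The *certificate procedure* rejects the largest eligible $S_j$, taking the smallest index in case of a tie. It rejects nothing if no index is eligible. The associated estimator is
$$\hat\pi_0=1\wedge\min\{\overline V_j/m:\ j\le m,\ \varphi_j\equiv1\},\qquad\min\emptyset=+\infty.$$

**Theorem 5 (The intrinsic bound is exact)** *Fix a model. In items 1 and 3, the observations are i.i.d. with density $g\in\mathcal G$.*

1. *For every valid procedure and every $\rho\in(\rho^*(\alpha,g),1]$,*
$$\limsup_{m\to\infty}\mathbb P(R_m\ge\rho m)\le\frac{\alpha\rho}{v^*(\rho)}<1.$$
2. *The certificate procedure is valid. Moreover, for every $m$ and every configuration,*
$$\mathbb P\big(\mathrm{FDP}_m\le\alpha\ \text{ and }\ \hat\pi_0\ge m_0/m\big)\ge1-\delta_m.$$
3. *For the certificate procedure, $\hat\pi_0\to\overline\pi_0(g)$ in probability. If $\alpha\ne\alpha^*(g)$, then $R_m/m\to\rho^*(\alpha,g)$ in probability.*

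Thus one procedure attains, at every non-critical $g$, the largest fraction of discoveries that a valid procedure can deliver with probability tending to one. This fraction cannot drop abruptly under a small perturbation of $g$.

**Corollary 6 (Stability)** *Let $g\in\mathcal G$, $\alpha>\alpha^*(g)$ and $\eta>0$. Every $g'\in\mathcal G$ close enough to $g$ in $L^1$ satisfies $\alpha^*(g')<\alpha$ and $\rho^*(\alpha,g')\ge\rho^*(\alpha,g)-\eta$.*

## 4. Longitudinal sample size and distribution-free testing

We now compute the intrinsic bound of the two-sample model at a location-scale mixture. The question is whether a population of genes with other distributions, and with more true nulls, could produce the same density $g$.

### 4.1 Rigidity of location-scale mixtures

**Theorem 7 (A Cauchy ratio forces Gaussian components)** *Let $(F_X,F_Y)$ be a random pair of probability measures on $\mathbb R$. Given this pair, let $X_1,X_2\sim F_X$ and $Y_1,Y_2\sim F_Y$ be independent. Suppose that $Y_1\ne Y_2$ almost surely, and that the unconditional law of*
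$$W=\frac{X_1-X_2}{Y_1-Y_2}$$
*is standard Cauchy. Then, almost surely, $F_X$ and $F_Y$ are Gaussian with the same positive variance.*

No moment or smoothness assumption is made. A ratio of independent non-Gaussian variables can be Cauchy (Laha, 1958), so it matters that the numerator and denominator are differences of replicates. Such differences have nonnegative characteristic functions.

**Proposition 8 (Uniqueness of the mixing law)** *Consider (1) under Condition 1 or Condition 2. Let $Q$ be any law on pairs of probability measures such that*
$$\int F_X^{\otimes n_X}\otimes F_Y^{\otimes n_Y}\,dQ(F_X,F_Y)$$
*has density $g$. Then $Q$ is the image of $\Lambda$ under the map that sends $(\mu_X,\mu_Y,\sigma)$ to the laws of $\mu_X+\sigma\varepsilon_1$ and $\mu_Y+\sigma\varepsilon_1$.*

Under Condition 2, the proof replaces Theorem 7 by a second-moment argument and the method of Kotlarski (1967). Recovering a location-scale type from invariant statistics is a classical problem; see Kagan et al. (1973).

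### 4.2 Oracle power without distributional assumptions

**Theorem 9 (Distribution-free FDR control attains the oracle)** *Consider the certificate procedure for the two-sample model, with either the strict or the weak null. It has FDR at most $\alpha$ for every $m$ and every configuration, and it depends on neither $f$ nor $\Lambda$. For every location-scale mixture satisfying Condition 1 or Condition 2, the following hold.*

1. *The largest element of $\mathcal N(g)$ is $g_0$. Hence $\overline\pi_0(g)=\pi_0$, $\alpha^*(g)=\alpha^\circ$ and $\rho^*(\alpha,g)=\rho^\circ(\alpha)$.*
2. *The distribution-free upper confidence bound $\hat\pi_0$ converges to $\pi_0$ in probability.*
3. *If $\alpha^\circ<\alpha<\pi_0$, then, in probability,*
$$\mathrm{FDP}_m\to\alpha\qquad\text{and}\qquad\Pi_m\to\Pi^\circ(\alpha).$$

By Lemma 1, knowing $f$ and $\Lambda$ would not allow a larger limiting power. Impurity has disappeared, and the only critical value left is that of the oracle. It vanishes under a simple condition.

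**Proposition 10 (Absence of criticality)** *In (1), let $f$ be standard Gaussian. Assume that the effect size $\delta=(\mu_Y-\mu_X)/\sigma$ is independent of $\sigma$, and that $\sigma$ has finite moments of all positive orders. Then $\alpha^\circ=0$.*

**Illustration for Student statistics.** Suppose, as in Neuvial (2010, Section 3.1.2), that the noise is Gaussian and all alternatives share one effect size. Let the variances be, for instance, bounded or lognormal, and independent of the labels. The two-sided Student $p$-values then have a positive critical value and are impure, for every fixed number of replicates. With two replicates per group, the certificate procedure has positive limiting power and limiting FDP equal to $\alpha$, for every $\alpha\in(0,\pi_0)$.

### 4.3 One replicate, or invariance alone, is not enough

**Proposition 11 (Two obstructions)** *Let $\alpha^\circ<\alpha<\pi_0$. In each case below, $\rho^*(\alpha,g)<\rho^\circ(\alpha)$, and no valid procedure has power converging in probability to $\Pi^\circ(\alpha)$.*

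1. *The model is the two-sample model with the strict null, $n_Y=1$ and any $n_X\ge1$. In (1), the noise is standard Gaussian, $\mu_X=0$ and $\sigma=1$. The alternatives have $\mu_Y=\pm\theta$ with equal probabilities, for some $\theta>0$.*
2. *The mixture is any mixture (1) with $f$ continuous and positive. The null densities of the model are all those invariant under a given group of orthogonal maps that preserves $g_0$. The alternative densities are unrestricted.*

Item 1 shows that the number two in Condition 1 is sharp. Item 2 covers permutations of the samples and, for Gaussian noise, rotations about the vector $(1,\dots,1)$. It applies at every sample size. The certificate procedure escapes it by using the fact that replicates are i.i.d. within groups, under the alternatives as well as under the nulls.

### 4.4 Practical implications

For independent genes, distribution-free validity costs no limiting power on the Gaussian data of Condition 1. Corollary 6 shows that the limiting fraction of discoveries is nearly retained under sufficiently small departures from a given Gaussian mixture. Under larger departures the procedure remains valid, and it remains optimal in the sense of Theorem 5.

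For the strict null, the list of certificates can be made explicit. Take nested finite partitions of $\mathbb R$ that generate the Borel sets. Average a certificate over the product cells, with respect to standard Gaussian measure. The result is again a certificate, because this operation amounts to applying the same smoothing to $F_X$ and $F_Y$. The averages converge boundedly almost everywhere. Rounding $\varphi$ down and $\psi$ up also preserves Definition 3. It is therefore enough to list rational step functions, for which Definition 3 consists of polynomial inequalities in the cell probabilities.

These results identify a limit, and we do not claim that the procedure is efficient at realistic values of $m$. The convergence is pointwise in $\Lambda$, and we prove no rate. Sparse mixtures and dependent genes are not covered. We also do not know whether the number eight in Condition 2 is close to minimal.

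## Appendix: proofs

### Appendix A. Proofs of Section 2

**Proof of Lemma 1.** Let $\ell_i=q(Z_i)/g(Z_i)$, let $\hat L$ be the empirical distribution function of the $\ell_i$, and let $S$ be the rejected set. Given the observations and the auxiliary variables, the labels are independent, with null probabilities $\ell_i$. So $V_m-\sum_{i\in S}\ell_i$ has second moment at most $m/4$. Moreover,
$$\frac1m\sum_{i\in S}\ell_i=\frac1m\int_0^1\#\{i\in S:\ell_i>y\}\,dy\ge\int_0^1\Big(\frac{R_m}m-\hat L(y)\Big)_+dy.$$
Item 1 follows from (2) and the Glivenko–Cantelli theorem.

By convexity, $v_q(\rho)/\rho$ is non-decreasing. Item 1 therefore gives, for every $\eta>0$,
$$\mathbb P\big(\mathrm{FDP}_m\ge v_q(\rho)/\rho-\eta\big)\ge\mathbb P(R_m\ge\rho m)-o(1).$$
Both claims of item 2 follow, the first by Markov's inequality.

For item 3, suppose that $\mathbb P(\Pi_m\ge x)\to1$. Item 1 gives
$$R_m/m-v_q(R_m/m)\ge(1-\pi)x-o_P(1).$$
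The function $\rho-v_q(\rho)$ is continuous and non-decreasing, and it is smaller than $(1-\pi)x$ at $\rho_q(\alpha)$. Thus $\mathbb P(R_m\ge\rho m)\to1$ for some $\rho\in(\rho_q(\alpha),1]$. This contradicts item 2. ∎

### Appendix B. Proofs of Section 3

**Proof of Proposition 4.** We use two standard facts. Closed convex subsets of $L^1$ are weakly closed. Order intervals $\{q:0\le q\le w\}$ in $L^1$ are weakly compact and weakly sequentially compact. Since elements of $\mathcal C_0$ and $\mathcal C_1$ are nonnegative, the claims about $\mathcal N(g)$ follow.

Let $M$ be the maximum in the statement. For a certificate and $q\in\mathcal N(g)$, we have $\langle\varphi,q\rangle\le\langle\psi,q\rangle\le\langle\psi,g\rangle$. So the infimum is at least $M$.

For the converse, consider the convex cone
$$\mathcal K=\{(q+q',t):\ q\in\mathcal C_0,\ q'\in\mathcal C_1,\ t\le\langle\varphi,q\rangle\}\subset L^1\times\mathbb R.$$
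This cone is closed. Indeed, suppose $(q_k+q_k',t_k)\to(w,t)$. Then $\|q_k-q_k\wedge w\|_1\to0$, so a subsequence of $q_k$ converges weakly to some $q\in\mathcal C_0$. Along it, $q_k'$ converges weakly to $w-q\in\mathcal C_1$, and $t\le\langle\varphi,q\rangle$.

Let $s>M$, so that $(g,s)\notin\mathcal K$. By the Hahn–Banach theorem, there are $\psi\in L^\infty$ and $c\in\mathbb R$ such that
$$\langle\psi,w\rangle\ge ct\ \text{ for all }(w,t)\in\mathcal K,\qquad\langle\psi,g\rangle<cs.$$
Since $(g,M)\in\mathcal K$, we have $cM<cs$. Thus $c>0$, and we may take $c=1$. The cone contains $(p,\langle\varphi,p\rangle)$ for $p\in\mathcal P_0$ and $(p,0)$ for $p\in\mathcal P_1$. Hence $(\varphi,\psi)$ is a certificate with $\langle\psi,g\rangle<s$. ∎

**Lemma 12 (Transfer to compatible mixtures)** *Fix $m$. Suppose that a bounded measurable function of the labels, observations and auxiliary variables has mean at most $c$ in every configuration. Then its mean is at most $c$ in every labelled mixture $(q,g)$ with $q\in\mathcal N(g)$.*

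**Proof.** Approximate $q$ and $g-q$ in $L^1$ by finite nonnegative combinations of elements of $\mathcal P_0$ and $\mathcal P_1$. Normalize their total mass to one. The resulting labelled mixtures are averages of configurations. For fixed $m$, they converge in total variation to the labelled mixture $(q,g)$. ∎

**Proof of Theorem 5.**

*Item 1.* By Lemma 12, a valid procedure has FDR at most $\alpha$ in every labelled mixture $(q,g)$ with $q\in\mathcal N(g)$. The law of $R_m$ does not depend on $q$. Apply Lemma 1(2), and let $v_q(\rho)$ approach $v^*(\rho)$, which exceeds $\alpha\rho$.

*Item 2.* Fix a configuration and an index $j$. The variables
$$\mathbf 1\{i\in I_0,\ U_i<\varphi_j(Z_i)\}-\psi_j(Z_i),\qquad1\le i\le m,$$
are independent and lie in $[-B_j,B_j+1]$. Their means are nonpositive by Definition 3. Hoeffding's inequality gives
$$\mathbb P\big(|S_j\cap I_0|>\overline V_j\big)\le\frac{\delta_m}{j(j+1)}.$$
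So, with probability at least $1-\delta_m$, we have $|S_j\cap I_0|\le\overline V_j$ for all $j$. On this event, $\mathrm{FDP}_m\le\alpha-\delta_m$ and $\hat\pi_0\ge m_0/m$. In particular, $\mathbb E[\mathrm{FDP}_m]\le\alpha$.

*Item 3.* Let $\rho\in(\rho^*(\alpha,g),1]$, and choose $q\in\mathcal N(g)$ with $v_q(\rho)>\alpha\rho$. By item 2 and Lemma 12, $\mathbb P(\mathrm{FDP}_m>\alpha)\to0$ in the labelled mixture $(q,g)$. Lemma 1(2) gives $\mathbb P(R_m\ge\rho m)\to0$. This proves the upper bound on $R_m/m$. It also settles the case $\alpha<\alpha^*(g)$, in which $\rho^*(\alpha,g)=0$.

Now let $\alpha>\alpha^*(g)$ and $0<\rho<\rho^*(\alpha,g)$. The convex function $r\mapsto v^*(r)-\alpha r$ is negative for small $r>0$ and nonpositive at $\rho^*(\alpha,g)$. So $v^*(\rho)<\alpha\rho$.

The pairing $\langle\varphi,q\rangle$ is bilinear and separately continuous, and $\mathcal N(g)$ is convex and weakly compact. The minimax theorem (Sion, 1958) gives
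$$v^*(\rho)=\inf_{\varphi:\langle\varphi,g\rangle=\rho}\ \max_{q\in\mathcal N(g)}\langle\varphi,q\rangle.$$
By Proposition 4, there is therefore a certificate with
$$\langle\varphi,g\rangle=\rho,\qquad\langle\psi,g\rangle<\alpha\langle\varphi,g\rangle. \tag{3}$$
For any $\eta>0$, density of the list provides an index $j$ with $\langle\varphi_j,g\rangle>\rho-\eta$ and $\langle\psi_j,g\rangle<\alpha\langle\varphi_j,g\rangle$. By the law of large numbers, $|S_j|/m\to\langle\varphi_j,g\rangle$ and $\overline V_j/m\to\langle\psi_j,g\rangle$. With probability tending to one, $j$ is thus eligible and $R_m/m>\rho-\eta$. This proves the lower bound.

Finally, Proposition 4 with $\varphi\equiv1$ and the same density argument give $\hat\pi_0\le\overline\pi_0(g)+o_P(1)$. Item 2 and Lemma 12, applied to a $q\in\mathcal N(g)$ of maximal mass, give the reverse inequality. ∎

**Proof of Corollary 6.** Choose a certificate satisfying (3) with $\rho>\max(0,\rho^*(\alpha,g)-\eta)$. For $g'$ close to $g$, the number $\rho'=\langle\varphi,g'\rangle$ satisfies the same lower bound, and $\langle\psi,g'\rangle<\alpha\rho'$. By Proposition 4, the curve $v^*$ of $g'$ at $\rho'$ is at most $\langle\psi,g'\rangle$. Both claims follow. ∎

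### Appendix C. Proofs of Section 4

#### Rigidity for Gaussian noise

**Proof of Theorem 7.** Put $D=X_1-X_2$ and $D'=Y_1-Y_2$. Given $(F_X,F_Y)$, these variables are independent and symmetric. Their conditional characteristic functions are
$$a(t)=|\widehat F_X(t)|^2\ge0,\qquad b(t)=|\widehat F_Y(t)|^2\ge0.$$
Both $W=D/D'$ and $1/W$ are standard Cauchy.

*Step 1: $W$ is independent of $(F_X,F_Y)$.* For real $\tau$,
$$\mathbb E[e^{i\tau W}\mid F_X,F_Y]=\mathbb E[a(\tau/D')\mid F_X,F_Y]\ge0.$$
Let $A$ be an event determined by $(F_X,F_Y)$, and put $c(\tau)=\mathbb E[e^{i\tau W}\mathbf 1_A]$. Applying the last inequality on $A$ and on its complement gives
$$0\le c(\tau)\le e^{-|\tau|}.$$
The measure $\mathbb P(W\in\cdot\,,A)$ therefore has the even density
$$J(w)=\frac1{2\pi}\int c(\tau)e^{-i\tau w}\,d\tau.$$
This function is holomorphic on the strip $\Omega=\{|\operatorname{Im}w|<1\}$, where
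$$|J(w)|\le\frac1{\pi\,(1-(\operatorname{Im}w)^2)}. \tag{4}$$
The same statements hold for the density $\tilde J$ of $\mathbb P(1/W\in\cdot\,,A)$. A change of variables gives $J(w)=w^{-2}\tilde J(1/w)$ for real $w\ne0$.

Let $\Omega'=\{w:|\operatorname{Im}w|<|w|^2\}\cup\{\infty\}$ be the image of $\Omega$ under $w\mapsto1/w$. Define
$$\Psi(w)=\pi(1+w^2)J(w)\ \text{ on }\Omega,\qquad\Psi(w)=\pi(1+w^{-2})\tilde J(1/w)\ \text{ on }\Omega'.$$
The overlap is
$$\Omega\cap\Omega'=\{x+iy:\ |y|<1,\ x^2>|y|(1-|y|)\}.$$
It has two connected components. Each contains a real half-line on which the two definitions agree, so they agree on the whole overlap. The union $\Omega\cup\Omega'$ is the Riemann sphere without $\pm i$, and $\Psi$ is even and holomorphic there.

We now examine the singularity at $i$. For $w=x+iy$ near $i$,
$$(1-y)+(|w|^2-y)=|w-i|^2.$$
Hence at least one of the following inequalities holds:
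$$1-|\operatorname{Im}w|\ge\frac{|w-i|^2}2,\qquad1-|\operatorname{Im}(1/w)|\ge\frac{|w-i|^2}{2|w|^2}.$$
Applying (4) to $J$ or to $\tilde J$ gives $\Psi(w)=O(|w-i|^{-1})$. So $i$ is at worst a simple pole. But (4) also gives $|\Psi(iy)|\le1$ for $0<y<1$, which excludes a pole. The singularity at $i$ is removable, and so is that at $-i$ by evenness.

By Liouville's theorem, $\Psi$ is constant. Thus $J$ is $\mathbb P(A)$ times the Cauchy density. Since $A$ was arbitrary, Step 1 is proved.

*Step 2: a single pair with a Cauchy ratio is Gaussian.* By Step 1, for almost every pair $(F_X,F_Y)$, the variables $D$ and $D'$ are conditionally nonzero and $W$ is conditionally Cauchy. Fix such a pair. For $\tau>0$,
$$\mathbb E\,a(\tau/|D'|)=\mathbb E\,b(\tau/|D|)=e^{-\tau}.$$
Write $M_a(z)=\int_0^\infty t^{z-1}a(t)\,dt$, and define $M_b$ likewise. Multiply by $\tau^{x-1}$ and integrate. Tonelli's theorem gives
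$$M_a(x)\,\mathbb E|D'|^x=M_b(x)\,\mathbb E|D|^x=\Gamma(x),\qquad x>0. \tag{5}$$
All four factors are positive, so all are finite.

There is $t_0>0$ such that $a,b\ge1/2$ on $[0,t_0]$, and such that $|D|$ and $|D'|$ each exceed $t_0$ with probability at least $1/2$. Thus $M_a(x)$ and $M_b(x)$ are at least $t_0^x/(2x)$, and both moments are at least $t_0^x/2$. By (5),
$$M_a(x)\le2t_0^{-x}\Gamma(x),\qquad\mathbb E|D|^x\le2t_0^{-x}\Gamma(x+1),\qquad x>0. \tag{6}$$

Let $N$ be standard Gaussian, and put
$$\gamma(z)=\int_0^\infty t^{z-1}e^{-t^2/2}dt=2^{z/2-1}\Gamma(z/2),\qquad\nu(z)=\mathbb E|N|^z=\frac{2^{z/2}}{\sqrt\pi}\,\Gamma\Big(\frac{z+1}2\Big).$$
The duplication formula gives $\gamma(z)\nu(z)=\Gamma(z)$. Computing $\mathbb Ee^{isND}$ in two ways, with $N$ independent of $D$, gives $\mathbb Ee^{-s^2D^2/2}=\mathbb E\,a(s|N|)$. Integrate this identity against $s^{x-1}ds$ to obtain
$$\gamma(x)\,\mathbb E|D|^{-x}=M_a(x)\,\nu(-x)<\infty,\qquad0<x<1. \tag{7}$$

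Define
$$u(z)=\frac{\mathbb E|D|^z}{\nu(z)}\quad(\operatorname{Re}z>-1),\qquad u(z)=\frac{M_a(-z)}{\gamma(-z)}\quad(\operatorname{Re}z<0).$$
Both expressions are holomorphic, and they agree on $(-1,0)$ by (7). So $u$ is entire. Define $\tilde u$ in the same way from $D'$ and $b$. Equation (5) says that
$$u(-z)\,\tilde u(z)=1$$
for $z>0$, and hence for all $z\in\mathbb C$. In particular, $u$ has no zero.

To bound its growth, use the first expression for $\operatorname{Re}z\ge-1/2$ and the second for $\operatorname{Re}z\le-1/2$. In each case, the modulus of the numerator is at most its value at $\operatorname{Re}z$. By (6) and (7), this value is at most $\exp(C|z|\log|z|)$ for large $|z|$. Since $1/\Gamma$ is entire of order one, $u$ has order at most one.

Hadamard's factorization theorem and $u(0)=1$ now give $u(z)=e^{cz}$. The constant $c$ is real because $u$ is positive on the real axis. It follows that $\tilde u(z)=e^{cz}$ too.

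Taking $z$ purely imaginary shows that $\log|D|$ and $\log|D'|$ both have the law of $c+\log|N|$. By symmetry, $D$ and $D'$ are both $\mathcal N(0,e^{2c})$. Cramér's (1936) theorem states that independent summands of a Gaussian variable are Gaussian. Hence $F_X$ and $F_Y$ are Gaussian, each with variance $e^{2c}/2$. ∎

#### Uniqueness of the mixing law

The next lemma is a version of the argument of Kotlarski (1967).

**Lemma 13** *Let $\chi$ be a characteristic function that either has no zero or belongs to a law with a finite exponential moment. Suppose that characteristic functions $\chi_1,\chi_2$ satisfy*
$$\chi_1(s)\chi_1(t)\chi_2(-s-t)=\chi(s)\chi(t)\chi(-s-t)\qquad(s,t\in\mathbb R).$$
*Then $\chi_1(s)=\chi_2(s)=e^{ics}\chi(s)$ for some real $c$ and all $s$.*

**Proof.** Let $I$ be the largest open interval around $0$ on which $\chi\ne0$. Put $r_k=\chi_k/\chi$ on $I$. Taking $t=0$ gives $r_1(s)r_2(-s)=1$. Hence $r_1(s)r_1(t)=r_1(s+t)$ whenever $s,t,s+t\in I$.

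The function $r_1$ is continuous, with $r_1(0)=1$ and $r_1(-s)=\overline{r_1(s)}$. Thus $r_1(s)=r_2(s)=e^{ics}$ on $I$, for some real $c$. If $I\ne\mathbb R$, the law of $\chi$ has an exponential moment. Agreement near $0$ then gives equality of all moments, and these moments determine the law. ∎

**Proof of Proposition 8.** The map in the statement is continuous and injective, so it is a Borel isomorphism onto its image. It suffices to prove two claims: (a) $Q$ is carried by this image; (b) for the given $f$, the density $g$ determines $\Lambda$.

*Under Condition 1.* In (1), $W=(\varepsilon_1-\varepsilon_2)/(\varepsilon_1'-\varepsilon_2')$ is standard Cauchy. Theorem 7 gives (a).

For (b), the characteristic function of $((X_1+X_2)/2,\ Y_1,\ X_1-X_2)$ at $(s,t,r)$ is
$$\int e^{is\mu_X+it\mu_Y}\,e^{-\sigma^2(s^2/4+t^2/2+r^2)}\,d\Lambda.$$
Fix $s,t$ and let $r$ vary. We obtain, on a half-line, the Laplace transform of the complex measure $B\mapsto\mathbb E[e^{is\mu_X+it\mu_Y}\mathbf 1\{\sigma^2\in B\}]$. Uniqueness of Laplace and Fourier transforms gives (b).

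*Under Condition 2.* Let $\kappa$ be the characteristic function of $\log|\varepsilon_1-\varepsilon_2|$. The difference $\varepsilon_1-\varepsilon_2$ has a bounded density and a moment of positive order. So its log-modulus has an exponential moment, and the zeros of $\kappa$ are isolated. The zeros of the characteristic function $\hat f$, if any, are isolated too.

For (a), put
$$T=\frac{\big((X_j-X_1)_{2\le j\le4},\ (Y_j-Y_1)_{2\le j\le4}\big)}{|X_1-X_2|},$$
and define $T'$ in the same way from replicates $5$ to $8$. Under $g$, there are no ties, and $T$ and $T'$ are independent with a common law $\mathcal L$ that depends only on $f$.

Under $Q$, the variables $T$ and $T'$ are conditionally i.i.d. So for every Borel set $B$, the variable $\mathbb P(T\in B\mid F_X,F_Y)$ has mean $\mathcal L(B)$ and second moment $\mathcal L(B)^2$. It is therefore almost surely constant. Using a countable determining class, we conclude that for $Q$-almost every pair, there are no ties and $T$ has law $\mathcal L$. Fix such a pair.

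The vector
$$\Big(\log\frac{|X_1-X_2|}{|Y_1-Y_2|},\ \log\frac{|X_3-X_4|}{|Y_1-Y_2|}\Big)$$
is a function of $T$. Apply Lemma 13 with $\chi=\kappa$ to its characteristic function. We find $\sigma>0$ such that $|X_1-X_2|$ and $|Y_1-Y_2|$ both have the law of $\sigma|\varepsilon_1-\varepsilon_2|$.

For real $s,t$, let $A=s(X_1-X_3)+t(X_2-X_3)$. Let $A_0$ be the same expression in the errors $\varepsilon_j$. The ratio $A/|Y_1-Y_2|$ is a function of $T$, and its numerator and denominator are independent. For both signs and all real $r$, it follows that
$$\mathbb E\big[|A|^{ir}\mathbf 1\{\pm A>0\}\big]\,\sigma^{-ir}\kappa(-r)=\mathbb E\big[|A_0|^{ir}\mathbf 1\{\pm A_0>0\}\big]\,\kappa(-r).$$
We may cancel $\kappa(-r)$ by continuity. Thus $A$ has the law of $\sigma A_0$, and
$$\widehat F_X(s)\widehat F_X(t)\widehat F_X(-s-t)=\hat f(\sigma s)\hat f(\sigma t)\hat f(-\sigma s-\sigma t).$$
By Lemma 13, $F_X$ is the law of $\mu_X+\sigma\varepsilon_1$ for some $\mu_X$. Exchanging the groups in this last argument gives the same conclusion for $F_Y$, with the same $\sigma$. This proves (a).

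For (b), write
$$(X_1,Y_1,\log|X_2-X_3|)=(X_1,Y_1,\log\sigma)+(0,0,\log|\varepsilon_2-\varepsilon_3|).$$
The two summands are independent, and $\kappa$ has isolated zeros. So $g$ determines the law of $(X_1,Y_1,\sigma)$. Given $\sigma$, the characteristic function of $(X_1,Y_1)$ is that of $(\mu_X,\mu_Y)$ multiplied by $\hat f(\sigma s)\hat f(\sigma t)$. This factor is nonzero on a dense set, so $\Lambda$ is determined. ∎

#### Oracle power

**Proof of Theorem 9.** Validity is Theorem 5(2).

*The true null component is compatible.* The variable $\varepsilon_1'-\varepsilon_1$ is symmetric. Since $f\in L^2$, its density is continuous and positive at $0$. Hence
$$h(\mu_X,\mu_Y,\sigma):=\mathbb E[\operatorname{sign}(Y_1-X_1)\mid\mu_X,\mu_Y,\sigma]$$
vanishes if and only if $\mu_X=\mu_Y$. The strict and weak nulls therefore coincide on the family (1).

A mixture of elements of a closed convex cone in $L^1$ belongs to that cone, by the Hahn–Banach and Fubini theorems. So $g_0\in\mathcal C_0$ and $g-g_0\in\mathcal C_1$, which means that $g_0\in\mathcal N(g)$.

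*Elements of the cones are mixtures.* Let $w\in\mathcal C_0\cup\mathcal C_1$. It is the $L^1$ limit of finite combinations of two-sample densities. Regard their weights as finite measures on the compact space of pairs of probability measures on $[-\infty,\infty]$. Their masses are bounded, so a subsequence converges weakly to a measure $Q_w$. The map $(F_X,F_Y)\mapsto F_X^{\otimes n_X}\otimes F_Y^{\otimes n_Y}$ is weakly continuous. Hence
$$w\,d\lambda=\int F_X^{\otimes n_X}\otimes F_Y^{\otimes n_Y}\,dQ_w.$$
The left side puts no mass at infinity, so $Q_w$ is carried by pairs of laws on $\mathbb R$.

*No compatible component exceeds $g_0$.* Let $q\in\mathcal N(g)$. The probability measure $Q_q+Q_{g-q}$ represents $g$. By Proposition 8, it is the image of $\Lambda$. Consequently, $q$ is a mixture of the densities in (1) with a mixing measure $\Lambda_q\le\Lambda$.

Consider the bounded function
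$$\xi(z)=\operatorname{sign}(y_1-x_1)\operatorname{sign}(y_2-x_2).$$
Under any two-sample law, its mean is $(\mathbb E\operatorname{sign}(Y_1-X_1))^2$. So $\langle\xi,\cdot\rangle$ vanishes on $\mathcal P_0$, and therefore on $\mathcal C_0$. It follows that
$$0=\langle\xi,q\rangle=\int h^2\,d\Lambda_q.$$
Thus $\Lambda_q$ is carried by $\{\mu_X=\mu_Y\}$. Together with $\Lambda_q\le\Lambda$, this gives $q\le g_0$. Hence $v^*=v_{g_0}$, and item 1 is proved.

*Limits.* Theorem 5(3) gives item 2. For $\alpha^\circ<\alpha<\pi_0$, it also gives $R_m/m\to\rho^\circ(\alpha)>0$. Lemma 1(1) then gives $\mathrm{FDP}_m\ge\alpha-o_P(1)$. Theorem 5(2) and Lemma 12 give $\mathbb P(\mathrm{FDP}_m>\alpha)\to0$. Therefore $\mathrm{FDP}_m\to\alpha$, and
$$\Pi_m\to\frac{(1-\alpha)\rho^\circ(\alpha)}{1-\pi_0}=\Pi^\circ(\alpha).\qquad∎$$

**Proof of Proposition 10.** Changing signs if necessary, choose $c>0$ with $\mathbb P(\delta\ge c)>0$. We have $Y_1-X_1=\sigma(\delta+N)$, where $N\sim\mathcal N(0,2)$ and the three variables are independent. Integrate the inequality $g_0\ge\alpha^\circ g$ against $(y_1-x_1)_+^k$, and cancel $\mathbb E\sigma^k$. This gives
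$$\pi_0\ge\alpha^\circ\,\mathbb P(\delta\ge c)\,\frac{\mathbb E(c+N)_+^k}{\mathbb EN_+^k}.$$
The last ratio is the mean of $e^{cx/2-c^2/4}$ under the density proportional to $x^ke^{-x^2/4}$ on $(0,\infty)$. This law escapes to infinity as $k\to\infty$, so the ratio tends to infinity. Hence $\alpha^\circ=0$. ∎

#### The two obstructions

**Proof of Proposition 11.** In each case, we first find $q\in\mathcal N(g)$ with $q>g_0$ almost everywhere.

In case 1, let $\phi$ be the standard Gaussian density. Then
$$g-g_0=(1-\pi_0)e^{-\theta^2/2}\,\phi^{\otimes n_X}(x)\,\phi(y)\cosh(\theta y).$$
Take $q=g_0+(1-\pi_0)e^{-\theta^2/2}\phi^{\otimes(n_X+1)}$, which belongs to $\mathcal C_0$. The remainder $g-q$ is proportional to $\phi^{\otimes n_X}(x)\,\phi(y)(\cosh(\theta y)-1)$. This is a multiple of an alternative two-sample density.

In case 2, the alternative sub-density $g_1=g-g_0$, defined as a mixture, is positive. It is lower semicontinuous by Fatou's lemma. Therefore
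$$\underline g_1(z)=\inf\{g_1(z'):|z'|\le|z|\}$$
is positive. It is also a non-increasing function of $|z|$, and it is at most $g_1$. Take $q=g_0+\underline g_1$. This function is invariant under the group, and $g-q\ge0$.

In both cases, write $\rho^\circ=\rho^\circ(\alpha)$, and let $\varphi$ attain $v_q(\rho^\circ)$. Then
$$v^*(\rho^\circ)\ge\langle\varphi,q\rangle>\langle\varphi,g_0\rangle\ge v_{g_0}(\rho^\circ)=\alpha\rho^\circ.$$
Hence $\rho^*(\alpha,g)<\rho^\circ$.

Finally, $g_0<g$ almost everywhere, so $\rho-v_{g_0}(\rho)$ is strictly increasing. If a valid procedure had $\Pi_m\to\Pi^\circ(\alpha)$, Lemma 1(1) would give $R_m/m\ge\rho^\circ-o_P(1)$. This contradicts Theorem 5(1). ∎
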